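# The Price of Growth: Tight Bounds on Edge Scheduling for Networks of Growing Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a multi-agent network that gains one edge at a time and never drops one. We ask how close a single edge schedule can stay, at every step, to the largest algebraic connectivity attainable with the same number of added edges. We show that the worst-case loss on $n$ nodes is $\Theta(n^{1/3})$. More generally, if the schedule is judged at all budgets up to $K$ and may use $h$ spare edges, the loss is
$$\Theta\Big(1+\min\Big\{\frac{K}{h+1},\Big(\frac{n}{h+1}\Big)^{1/3}\Big\}\Big).$$
The lower bound holds on trees and applies to every schedule. The upper bound is attained in polynomial time. Lastly, selecting an optimal final edge set and then ordering it can lose a factor $\Omega(\sqrt n)$, even when both steps are solved exactly.

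## I. Introduction

The speed of optimization over networks depends on how well the agents are connected. For distributed dual averaging (DDA), the standard error bound depends on the network through its spectral gap [2]. Liu, Chen and Hero [1] therefore proposed running DDA while the network grows. They select a set of edges to maximize the algebraic connectivity, and then schedule those edges one at a time.

This design optimizes the final network, but the agents also use every intermediate one. The intermediate networks must be nested, whereas optimal networks for different budgets need not be. Three questions follow: a) How much connectivity must be lost to nesting? b) How many spare edges remove the loss? c) Is selection followed by scheduling the right strategy? We answer the first two up to constant factors, and the third in the negative.

### A. Prior and related work

Most work on edge addition treats a single budget. Ghosh and Boyd [3] introduced a semidefinite relaxation and a greedy heuristic, and the problem is NP-hard [4]. Kolla et al. [5] gave approximation guarantees through subgraph sparsification. Recently, Yalamanchili and Bhaskara [6] obtained a constant fraction of the optimum for $k$ edges using $O(k)$ edges.

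Guarantees that allow $O(k)$ edges are insensitive to nesting. By the standard doubling argument, listing optimal sets for budgets $1,2,4,\ldots$ matches the optimum for $k$ edges within $4k$ steps. This says nothing about the network after $k$ steps.

Nested solutions with exact budgets are well understood in metric clustering, where $k$-center [8] and $k$-median [9] lose only a constant factor. For edge addition, the closest result is due to Balic [7]. It shows that a greedy first edge can cost a factor $\Omega(n^{1/10})$ in the Kirchhoff index. Our hard instance is a relative of the broom graph in [7] and uses a similar dimension count, but it defeats all schedules.

We adapt several existing tools:

- the barrier method [5], [6], [12];
- the parallel sums of [6];
- the electrical sweeps of [10], with a regularized volume and a potential shared across scales as in [11];
- the descent through shrinking balls of [9].

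### B. Motivation and contributions

A designer who installs links gradually may not know when the budget will run out. Every prefix of the schedule should then be good for its own size. To our knowledge, the best possible guarantee of this kind for algebraic connectivity has not been studied.

We make two contributions. First, we show that nesting has a polynomial cost, unlike in metric clustering. The cost remains polynomial with $n^{1-\epsilon}$ spare edges. Second, we give a polynomial-time scheduler that matches this lower bound for all $n$, $K$ and $h$, with no logarithmic loss.

### C. Outline

Section II gives background, and Section III defines the price of growth. Section IV develops the two stages of the scheduler. Section V presents the lower bound and the main theorem, and Section VI concludes. The main proofs are in the appendices.

## II. Preliminaries: Graph, Effective Resistance and Distributed Dual Averaging

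### A. Graph representation

Let $\mathcal G_0=(\mathcal V,\mathcal E_0)$ be a connected simple unweighted graph with $n\ge2$ nodes. Its Laplacian $L$ has eigenvalues $0=\mu_1<\mu_2\le\cdots\le\mu_n$, and we set $\mu_i=\infty$ for $i>n$. As in [1], all $m$ missing edges are candidates.

For a set $F$ of node pairs, $L(F)$ is the Laplacian of the simple graph $(\mathcal V,\mathcal E_0\cup F)$. Its algebraic connectivity is
$$\lambda(F)=\min_{f\text{ nonconstant}}\frac{f^TL(F)f}{\operatorname{Var}f},\qquad \operatorname{Var}f=\min_c\|f-c\mathbf 1\|^2 .$$
We write $E(f)=f^TLf$ for the energy, and $\|f\|_\omega^2=\sum_x\omega_xf_x^2$. The symbols $\lesssim$, $\gtrsim$, $O$, $\Omega$ and $\Theta$ hide absolute constants.

If functions $f_i$ have disjoint supports, each edge meets at most two of the supports. Hence, in any weighted graph,
$$E\Big(\sum_i a_if_i\Big)\le2\sum_i a_i^2E(f_i).\tag{1}$$
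If $\bar g$ is the truncation of $g$ to an interval, an edge-by-edge comparison gives
$$E(\bar g)\le\bar g^TLg.\tag{2}$$

### B. Effective resistance

We use the following standard facts [13], [14]. The effective resistance $R(x,y)$ is a metric, and adding edges does not increase it. It is at most $1$ across an edge, and it lies in $[1/n,n]$ for distinct nodes of $\mathcal G_0$.

The Kron reduction onto $S\subseteq\mathcal V$ is a connected weighted graph on $S$ with the same resistances. Its energy $E_S(\psi)$ is the energy of the harmonic extension of $\psi$. Its conductances $\kappa_{xy}$ satisfy Foster's identity
$$\sum_{\{x,y\}\subseteq S}\kappa_{xy}R(x,y)=|S|-1.\tag{3}$$

### C. Distributed dual averaging

In [1], DDA averages with the matrix $P=I-L(F)/(2(1+\delta_{\max}))$, where $\delta_{\max}$ bounds the degrees. On a fixed network and with a suitable step size, [2, Theorem 2] bounds the error after $T$ iterations by a problem-dependent constant times
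$$\frac{\log(T\sqrt n)}{\sqrt{T(1-\sigma_2(P))}},\qquad 1-\sigma_2(P)=\frac{\lambda(F)}{2(1+\delta_{\max})}.\tag{4}$$

## III. Problem Formulation

### A. Edge selection

With uniform edge costs, the fixed-budget selection problem of [1] has the optimal connectivity
$$\lambda_k^*=\max_{|F|\le k}\lambda(F).$$
Let $\bar\lambda_k$ be the value of its semidefinite relaxation, in which candidate edges receive weights in $[0,1]$ with sum at most $k$. By relaxation and eigenvalue interlacing,
$$\lambda_k^*\le\min\{\bar\lambda_k,\mu_{k+2}\}.\tag{5}$$

### B. Edge scheduling and the price of growth

A *schedule* is an ordering of the candidate edges. Its first $k$ edges form $F_k$, with $F_k=F_m$ for $k>m$. For a horizon $K\ge1$ and $h\ge0$ spare edges, the *price of growth* is
$$\operatorname{PoG}(n,K,h)=\max_{\mathcal G_0}\ \min_{\text{schedules}}\ \max_{1\le k\le K}\ \frac{\lambda_k^*}{\lambda(F_{k+h})}.$$
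The choice $K=\infty$, $h=0$ compares every intermediate network with the best augmentation of the same size.

We describe schedules by lists of node pairs. A list becomes a schedule by deleting loops, repetitions and edges of $\mathcal G_0$, and then appending the unused candidates. This can only enlarge each prefix graph.

By "compute" we mean using polynomially many arithmetic operations and semidefinite programs. Solving the latter to a constant factor changes only our constants.

## IV. Optimization Methods for Edge Scheduling

The scheduler has two stages. At small budgets, one misplaced edge can be very costly, so it grows a carefully ordered star. At large budgets, the optimum cannot jump as much, so it uses blocks of doubling size.

### A. Rounding and node weights

Both stages use a barrier lemma. It is a version of [6, Lemma 4.1] that selects each index at most once.

**Lemma 1.** *Let $X_0\succ0$, $q>0$ and $A=\sum_lp_lv_lv_l^T$, where $0\le p_l\le1$, $\sum_lp_l\le q$ and $\operatorname{tr}(AX_0^{-1})\le q$. For every integer $j\ge0$, one can compute an index set $J$ with $|J|\le j$ and*
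$$A\preceq\Big(1+\frac{6q}{j+1}\Big)\Big(X_0+\sum_{l\in J}v_lv_l^T\Big).$$

**Proof:** See Appendix A. ∎

The next lemma replaces the $n$ agents by $O(K)$ weighted ones.

**Lemma 2.** *One can compute $\nu\ge\lambda_K^*/6$ and nonzero weights $\omega\ge0$ with support $S$, such that $|S|\le34K$, $\sum_x\omega_x\le68K$, and for all $f$,*
$$\|f\|_\omega^2\le E(f)+\nu\|f\|^2,\tag{6}$$
$$\nu\operatorname{Var}f\le8E(f)+4\|f\|_\omega^2.\tag{7}$$

**Proof:** See Appendix B. ∎

### B. Small budgets

We locate bottlenecks by covering $S$ at every resistance scale. A *scale* is a power of two in $[1/(30n),2n]$.

**Lemma 3.** *For every scale $t$, one can compute a list $\Psi_t$ of at most $2|S|$ nonzero functions $\psi:S\to[0,1]$ with the following properties. Each support has resistance diameter at most $t$. Each $x\in S$ has $\psi(x)=1$ for some $\psi\in\Psi_t$. Moreover,*
$$\sum_t t\sum_{\psi\in\Psi_t}E_S(\psi)\lesssim|S|.\tag{8}$$

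**Proof:** See Appendix C. ∎

The bound (8) controls all scales together, which is why no logarithm appears later. We next choose nested centers near the bottlenecks, without exceeding the budget by even one center.

**Lemma 4.** *Given a finite list $A_1,A_2,\ldots$ of nonempty subsets of a finite metric space, one can compute points $c_0,c_1,\ldots$ with the following property. If $A_1,\ldots,A_i$ include no $k+2$ pairwise disjoint sets, then for each $l\le i$, every point of $A_l$ is within $15\operatorname{diam}A_l$ of $\{c_0,\ldots,c_k\}$.*

**Proof:** See Appendix D. ∎

We sort the functions of Lemma 3 by increasing quotient $Q(\psi)=E_S(\psi)/\|\psi\|_\omega^2$, and apply Lemma 4 to their supports. The first stage adds the pairs $c_0c_1,c_0c_2,\ldots$ in order, after a fixed set of spare edges.

**Proposition 1.** *For every integer $1\le s\le n$, one can compute a set $Z$ of at most $s-1$ pairs such that, for all $1\le k\le K$,*
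$$\lambda\big(Z\cup\{c_0c_1,\ldots,c_0c_k\}\big)\gtrsim\frac{\min\{\mu_{k+2},\nu\}}{1+K/s}.$$

**Proof:** See Appendix E. ∎

### C. Large budgets

A block combines a farthest-first star [8] in the resistance metric with a rounded solution of the relaxation.

**Proposition 2.** *For every $1\le j\le m$, one can compute a set $H_j$ of at most $2j-1$ pairs with the following property. For all $j\le k\le m$ and $0<U\le\min\{\bar\lambda_k,\mu_{k+2}\}$,*
$$\frac{U}{\lambda(H_j)}\lesssim\Big(\frac kj\Big)^2\Big(1+\min\Big\{\frac1{\sqrt U},\frac nk\sqrt U\Big\}\Big).\tag{9}$$

**Proof:** See Appendix F. ∎

The minimum in (9) is at most $\sqrt{n/k}$. Balancing this against the loss $k/s$ of the first stage suggests the value $(n/s)^{1/3}$. The switching time needs care, because the optimum may jump before the first large block is complete. It is chosen in Appendix H.

## V. Analysis of the Price of Growth

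We first describe the hard instance. Fix integers $p=4(h+1)$, $r\ge16$, $\ell\ge2$ and $B\ge1$, with
$$n\ge2\big(1+p(r+1)\ell+prB\big).$$
Build a tree as follows.

- A *root* is joined to $p$ *junctions* by paths of length $\ell$, called *stems*.
- Each junction is joined to $r$ *tips* by paths of length $\ell$, called *legs*.
- Each tip carries $B$ leaves.
- All remaining nodes, at least $n/2$ of them, are leaves of the root.

**Proposition 3.** *On this tree,*
$$\lambda_p^*\gtrsim\frac1{(\ell+r)(\ell+B)},\qquad\lambda_{pr}^*\gtrsim\frac1{B+\ell^2}.\tag{10}$$
*Whenever $F\subseteq F'$, $|F|\le p+h$ and $|F'|\le pr+h$,*
$$\lambda(F)\le\frac{72}{r\ell B}\qquad\text{or}\qquad\lambda(F')\le\frac{32}{\ell B}.\tag{11}$$

**Proof:** See Appendix G. ∎

A small budget is best spent on the junctions. A larger budget needs one edge per tip, and the edges already spent on junctions then leave some tips unserved.

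**Theorem 1.** *For all $n\ge2$, $1\le K\le\infty$ and $h\ge0$,*
$$\operatorname{PoG}(n,K,h)=\Theta\Big(1+\min\Big\{\frac K{h+1},\Big(\frac n{h+1}\Big)^{1/3}\Big\}\Big).$$
*A schedule attaining the upper bound can be computed in polynomial time.*

**Proof:** See Appendix H. ∎

In particular, $\operatorname{PoG}(n,\infty,0)=\Theta(n^{1/3})$. A constant loss at all budgets requires $\Omega(n)$ spare edges, and $n$ spare edges suffice.

Selection followed by scheduling does not attain this bound.

**Corollary 1.** *For all large $n$, there are a tree on $n$ nodes and a budget $K$ such that every ordering of every optimal $K$-edge set has $\lambda_4^*/\lambda(F_4)=\Omega(\sqrt n)$.*

**Proof:** Take $h=0$, $\ell=r$, $B=\beta r$ and $K=4r$, where $\beta$ is a large integer constant and $r=\Theta(\sqrt n)$. For $r\ge\beta$, (10) gives $\lambda_K^*\ge c/r^2$, with $c>0$ independent of $\beta$. If $\beta>32/c$, an optimal $F'$ violates the second alternative in (11). Hence $\lambda(F_4)\le72/(\beta r^3)$, whereas $\lambda_4^*\gtrsim1/(\beta r^2)$. ∎

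**Remark 1.** Suppose that growth stops at an unknown budget and DDA runs on the resulting network. With a common $\delta_{\max}$ for all networks compared, the best schedule inflates the bound (4) by $\Theta(n^{1/6})$ in the worst case. The lower bound also holds when each network uses its own maximum degree, since the root of our tree has degree at least $n/2$. These statements concern the bound (4), not the error on a particular objective.

## VI. Conclusions

We determined, up to constants, the algebraic connectivity that a network loses by being allowed only to grow. The loss is $\Theta(n^{1/3})$ without spare edges, and it decreases as the cube root of their number. A two-stage scheduler attains it, whereas ordering an optimal final set can be polynomially worse. Our scheduler may create nodes of large degree. The corresponding questions with degree limits, nonuniform edge costs or restricted candidate sets are not settled here.

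## Appendix A: Proof of Lemma 1

For $j=0$, the trace bound gives $A\preceq qX_0$. Let $j\ge1$, $\delta=1/(3q)$ and $A_J=\sum_{l\notin J}p_lv_lv_l^T$. Starting from $J=\emptyset$, we maintain
$$X:=X_0+\sum_{l\in J}v_lv_l^T-\delta|J|A_J\succ0,\qquad\operatorname{tr}(A_JX^{-1})\le q.$$

Suppose $A_J\ne0$, and put $Y=X-\delta A_J$. Since $A_J\preceq qX$, we have $\frac23X\preceq Y\preceq X$. Let $\tau=\operatorname{tr}(A_JY^{-1}A_JY^{-1})$. Then
$$\operatorname{tr}(A_JY^{-1})-\operatorname{tr}(A_JX^{-1})=\delta\operatorname{tr}(A_JY^{-1}A_JX^{-1})\le\delta\tau.$$

By the Sherman–Morrison formula, adding $v_lv_l^T$ to $Y$ lowers $\operatorname{tr}(A_JY^{-1})$ by
$$\frac{v_l^TY^{-1}A_JY^{-1}v_l}{1+v_l^TY^{-1}v_l}.$$
With weights $p_l$, $l\notin J$, the numerators sum to $\tau$ and the denominators to at most $q+\frac32q$. Hence some $l\notin J$ gives a decrease of at least $\delta\tau$. Add it to $J$. The new $X$ dominates $Y+v_lv_l^T$ and the new $A_J$ is smaller, so the invariant persists.

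We stop when $|J|=j$ or $A_J=0$. Put $X_1=X_0+\sum_{l\in J}v_lv_l^T$. Then $A_J\preceq(3q/j)X_1$, and $A-A_J\preceq X_1$ because $p_l\le1$. Finally, $3/j\le6/(j+1)$. ∎

## Appendix B: Proof of Lemma 2

By [6, Theorem 5.2], one can compute a multiset $M$ of at most $17K$ node pairs such that $L+L_M$ has algebraic connectivity $\nu\ge\lambda_K^*/6$. Here $L_M$ is the Laplacian of $M$, and we may assume $M\ne\emptyset$. This result is needed only for the running time, since an optimal set also serves as $M$.

Let $D=2\operatorname{diag}(L_M)\succeq L_M$. For $\alpha\ge0$, put $G_\alpha=(L+D+\alpha I)^{-1}$ and
$$P_\alpha(f)=\min_g\big\{E(g)+\alpha\|g\|^2+(f-g)^TD(f-g)\big\}=f^T(D-DG_\alpha D)f.$$
The matrix $G_\alpha$ is entrywise positive, and $G_\nu\le G_0$ entrywise by the resolvent identity. Also $G_\alpha D\mathbf1+\alpha G_\alpha\mathbf1=\mathbf1$.

Define $\omega=\nu DG_\nu\mathbf1$. Then $0\le\omega\le D\mathbf1$, which gives the bounds on $|S|$ and $\sum_x\omega_x$. The row sums of $D-DG_\alpha D$ are $\omega$ for $\alpha=\nu$ and zero for $\alpha=0$. Therefore
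$$0\le P_\nu(f)-\|f\|_\omega^2=\sum_{\{x,y\}}[DG_\nu D]_{xy}(f_x-f_y)^2\le P_0(f)\le E(f).$$
Taking $g=f$ in $P_\nu$ gives (6).

For the minimizing $g$ in $P_\nu(f)$,
$$\begin{aligned}\nu\operatorname{Var}f&\le2\nu\|g\|^2+2E(f-g)+2(f-g)^TD(f-g)\\&\le4E(f)+4P_\nu(f)\le8E(f)+4\|f\|_\omega^2,\end{aligned}$$
which is (7). ∎

## Appendix C: Proof of Lemma 3

We work in the Kron reduction on $S$. Put $\eta=1/18$. At scale $t$, let $\sigma=\eta^2t/20$ and
$$w(\psi)=|\operatorname{supp}\psi|+\sigma E_S(\psi),\qquad\Phi(w)=w-\tfrac12w^{2/3}.$$
On $[1,\infty)$, we have $\Phi\ge1/2$ and $2/3\le\Phi'\le1$.

**Claim.** Suppose $\operatorname{supp}\psi$ contains $x,y$ with $R(x,y)>t$. Then one can compute nonzero functions $0\le\psi_1,\psi_2\le\psi$, one of which equals $1$ wherever $\psi$ does, such that
$$\Phi(w(\psi_1))+\Phi(w(\psi_2))\le\Phi(w(\psi)).$$

To prove this, define a measure $\pi$ on $S$ of total mass $w=w(\psi)$. Put one unit on each node of the support, and put each edge's contribution to $\sigma E_S(\psi)$ on one of its endpoints. For any $\chi:S\to[0,1]$,
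$$w(\min\{\psi,\chi\})\le\pi\{\chi>0\}+\sigma E_S(\chi).\tag{12}$$
Indeed, across an edge the minimum changes by at most the larger of the two changes. If $\chi$ vanishes at an endpoint, it changes by at most the change of $\chi$.

Let $g$ be the unit-current potential with $0=g(x)\le g\le g(y)=R(x,y)$. By (2), a linear ramp from $0$ to $1$ across an interval of $g$-values of length $b$ has energy at most $1/b$. Exchanging $x$ and $y$ if needed, assume $\pi\{g<R(x,y)/2\}\le w/2$. Define
$$a_0=0,\qquad W_i=\pi\{g\le a_i\}\ge1,\qquad b_i=\frac{\sigma}{\eta W_i^{2/3}},\qquad a_{i+1}=a_i+2b_i.$$
Let $j$ be the first index with $W_{j+1}\le W_j+\eta W_j^{2/3}$. For $i<j$, we have $W_{i+1}^{1/3}\ge W_i^{1/3}+\eta/4$. Each such step gains a node, so $j\le|S|$. Moreover,
$$a_{j+1}\le\frac{2\sigma}\eta\sum_{i\ge0}(1+\eta i/4)^{-2}\le\frac{10\sigma}{\eta^2}<\frac{R(x,y)}2.$$
In particular, $W:=W_j\le w/2$.

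Let $\chi_1$ ramp down from $1$ to $0$ on $[a_j+b_j,a_{j+1}]$. Let $\chi_2$ ramp up from $0$ to $1$ on $[a_j,a_j+b_j]$. At every node, one of them equals $1$. Put $\psi_i=\min\{\psi,\chi_i\}$, so that $\psi_1(x)>0$ and $\psi_2(y)>0$. By (12),
$$w(\psi_1)\le W+2\eta W^{2/3},\qquad w(\psi_2)\le w-W+\eta W^{2/3}.$$
Since $w-W\ge W$, we have $w^{2/3}-(w-W)^{2/3}\le\frac23W^{2/3}$. Thus
$$\Phi(W)+\Phi(w-W)\le\Phi(w)-\tfrac16W^{2/3}.$$
The claim follows from $\Phi'\le1$ and $3\eta=1/6$.

**Construction.** Start at the largest scale with the single function $\psi\equiv1$. Split functions until all supports have diameter at most $t$, record the list as $\Psi_t$, halve $t$, and continue with the same list.

The potential $\sum_\psi\Phi(w(\psi))$ starts below $|S|$ and never increases. So the list never has more than $2|S|$ members, and the splitting terminates. Halving $t$ lowers the potential by at least $\frac\sigma3\sum_{\psi\in\Psi_t}E_S(\psi)$. Summing these decreases, including one after the last scale, gives (8). ∎

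## Appendix D: Proof of Lemma 4

Represent each set by a pair $(x,r)$, where $x$ is one of its points and $r$ is its diameter. Call $(x,r)$ and $(x',r')$ *close* if
$$d(x,x')\le\max\{r,r'\}+2\min\{r,r'\}.$$
Sets that are not close are disjoint.

We process the list in order, maintaining slots $0,1,\ldots$ whose occupants are pairwise not close. A new set $(x,\rho)$ is handled as follows.

1. If it is close to an occupant of diameter at most $4\rho$, discard it.
2. Otherwise, if it is close to some occupant, it replaces that occupant.
3. Otherwise, it opens a new slot.

The occupant in case 2 is unique. Two such occupants, with diameters $r\ge r'>4\rho$, would be at distance at most $r+r'+4\rho<r+2r'$, and hence close. So the invariant is preserved.

Let $c_i$ be the point of the final occupant of slot $i$, and pad the sequence with $c_0$. Replacing an occupant of diameter $r$ moves the slot's point by at most $3r/2$ and divides the diameter by at least $4$. Thus the final point is within $2r$ of the point of any earlier occupant of diameter $r$.

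In case 1, $x$ is therefore within $6\rho+8\rho$ of the final point of a slot that is already open. In cases 2 and 3, it is within $2\rho$ of the final point of its own slot. Other points of the set are at most $\rho$ farther away. Under the hypothesis, at most $k+1$ slots are open after $A_i$ is processed, which proves the lemma. ∎

## Appendix E: Proof of Proposition 1

**Counting bottlenecks.** Let $\theta\le1/4$, and suppose that $k+2$ of the functions have disjoint supports and $Q(\psi)\le\theta$. By (1) and (6), every $f$ in the span of their harmonic extensions satisfies
$$E(f)\le2\theta\|f\|_\omega^2\le2\theta E(f)+2\theta\nu\|f\|^2.$$
Hence $\mu_{k+2}\le4\theta\nu$.

Let $\theta_k$ be the largest power of two with $\theta_k\le1/4$ and $4\theta_k\nu<\mu_{k+2}$. Then
$$\theta_k\nu\ge\tfrac18\min\{\mu_{k+2},\nu\}.\tag{13}$$
For each distinct value $\theta$ among $\theta_1,\ldots,\theta_K$, let $k(\theta)$ be its first index. Let $d_\theta(x)$ be the resistance distance from $x$ to the nearest of $c_0,\ldots,c_{k(\theta)}$. Lemma 4 gives
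$$\psi\in\Psi_t,\quad Q(\psi)\le\theta\quad\Longrightarrow\quad d_\theta\le15t\ \text{ on }\operatorname{supp}\psi.\tag{14}$$

**Summing over levels.** Put $q_\theta=\theta\sum_x\omega_x(1+d_\theta(x))$ and $q=\sum_\theta q_\theta$. If $x\in S$ and $d_\theta(x)>0$, choose the scale $t$ with $15t<d_\theta(x)\le30t$, and a function $\psi\in\Psi_t$ with $\psi(x)=1$. By (14), $Q(\psi)>\theta$. Therefore
$$\sum_\theta\theta\sum_x\omega_xd_\theta(x)\le30\sum_tt\sum_{\psi\in\Psi_t}\|\psi\|_\omega^2\sum_{\theta<Q(\psi)}\theta\le60\sum_tt\sum_{\psi\in\Psi_t}E_S(\psi).$$
Together with (8), Lemma 2 and $\sum_\theta\theta\le1/2$, this gives $q\lesssim K$.

**Spending the spare edges.** Let $j_\theta=\lfloor(s-1)q_\theta/(2q)\rfloor$. Then $\sum_\theta2j_\theta\le s-1$ and $q_\theta/(j_\theta+1)\le4q/s$. With $e_x$ the standard basis vectors, define on $\mathbf1^\perp$
$$X_0=L(\{c_0c_1,\ldots,c_0c_{k(\theta)}\}),\qquad A_\theta=\theta\sum_x\omega_x(e_x-e_{c_0})(e_x-e_{c_0})^T.$$
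In the graph of $X_0$, the resistance between $x$ and $c_0$ is at most $1+d_\theta(x)$. Thus both the total weight in $A_\theta$ and $\operatorname{tr}(A_\theta X_0^{-1})$ are at most $q_\theta$. Split each term into copies of weight at most $1$, and apply Lemma 1 with $q_\theta$ and $j_\theta$.

The same vector $e_x-e_{c_0}$ may be selected several times. As in [6], we realize each selection by a path $x,z,c_0$. We use a different middle node $z$ for each selection at this level, which is possible because $j_\theta\le n$. Loops are omitted. Each edge lies on at most two of these paths, so
$$\sum_{l\in J}v_lv_l^T\preceq4L(F)$$
for every $F$ containing the paths. Let $Z$ be the union of the paths over all levels. Then $|Z|\le s-1$.

Now fix $k$, and put $\theta=\theta_k$ and $F=Z\cup\{c_0c_1,\ldots,c_0c_k\}$. Since $X_0\preceq L(F)$, Lemma 1 yields $A_\theta\preceq5(1+24q/s)L(F)$. Applying (7) to $f-f(c_0)\mathbf1$ gives
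$$\nu\operatorname{Var}f\le8E(f)+\frac4\theta f^TA_\theta f\lesssim\frac{1+K/s}{\theta}\,f^TL(F)f.$$
The proposition follows from (13). ∎

## Appendix F: Proof of Proposition 2

Put $a=k/j$.

**Construction.** Choose $\min\{j,n\}$ centers, each as far as possible in resistance from the earlier ones. Let $\rho$ be their covering radius. Join them by a star of at most $j-1$ pairs, and let $X_0$ be the resulting Laplacian. All resistances are now at most $\rho'=2\rho+2$.

Let $w$ be the optimal weights for $\bar\lambda_j$, with Laplacian $L_w$. Apply Lemma 1 on $\mathbf1^\perp$ to $A=L_w/\rho'$, with $q=j$ and $j$ selections. Let $H_j$ consist of the star and the selected edges. Then $L_w\preceq14\rho'L(H_j)$, so
$$\lambda(H_j)\ge\frac{\bar\lambda_j}{1+14\rho'}.$$
Scaling the weights gives $\bar\lambda_j\ge\bar\lambda_k/a$. Equal weights $k/m$ dominate $k/n^2$ times the complete graph, so $\bar\lambda_k\ge k/n$. Hence
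$$\frac U{\lambda(H_j)}\lesssim a(1+\rho)\min\{1,Un/k\}.\tag{15}$$

**Bounding the radius.** It remains to show $\rho\lesssim a(1+U^{-1/2})$, since (15) then gives (9). Assume $\rho\ge80a$.

The centers and a farthest node form $j+1$ terminals at pairwise distance at least $\rho$. For a terminal $x$, let $u_x$ equal $1$ at $x$ and $0$ at the other terminals, and be harmonic elsewhere. Let $I_x$ be its total current. By (3), $\sum_xI_x\le2j/\rho$. So at least $(j+1)/2$ terminals have $I_x\le4/\rho$.

Fix such an $x$. The currents across a level cut of $u_x$ have a common direction and sum to $I_x$. Since $\mathcal G_0$ is unweighted, $u_x$ changes by at most $4/\rho$ across each edge.

Divide $[1/2,1]$ into $\lceil4a\rceil$ intervals of equal length $2b$. Then $b\ge1/(20a)$ and $b\rho\ge4$. For an interval with midpoint $y$, put
$$f=\max\{0,\ b-|u_x-y|\}.$$
The changes of $f$ across edges are bounded by those of the truncation of $u_x$ to this interval. So (2) gives $E(f)\le2bI_x\le8b/\rho$.

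A path from $x$ to another terminal has at least $\lfloor b\rho/4\rfloor\ge b\rho/8$ nodes with $|u_x-y|\le b/2$. Hence $\|f\|^2\ge b^3\rho/32$, and
$$E(f)\le\frac{256}{(b\rho)^2}\|f\|^2.$$

Since $\sum_xu_x=1$, the sets $\{u_x>1/2\}$ are disjoint. We have therefore built at least $2a(j+1)\ge k+2$ such functions with disjoint supports. By (1), $U\le\mu_{k+2}\lesssim a^2/\rho^2$, as required. ∎

## Appendix G: Proof of Proposition 3

Call the stems and legs *wires*, and let $o$ be the root.

**Proof of (10).** We bound $\sum_x(f_x-f_o)^2$, to which the root's leaves contribute at most $E(f)$.

First join $o$ to every junction. A wire accounts for its nodes other than the end nearer the root, and a leg also for the leaves of its tip. These are at most $\ell+B$ nodes, each within $\ell+1$ steps of the wire's junction. By Cauchy–Schwarz, their squared deviations from the junction values sum, over all wires, to at most $(\ell+B)(\ell+1)E(f)$. Each new edge serves at most $(r+1)(\ell+B)$ nodes. This gives the first bound.

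Instead, join $o$ to every tip. Route the leg nodes and tip leaves to $o$ through their tip, and the stem nodes along their stem. The routes through any one edge have total length at most $2B+\ell(\ell+1)$. Cauchy–Schwarz gives the second bound.

**Proof of (11).** Note that $|F|\le2p$. Let $d_W$ be the number of endpoints of $F$ in the interior of the wire $W$, so that $\sum_Wd_W\le4p$. In each wire, choose a subpath of length at least $\ell/(d_W+1)$ whose interior contains no endpoint of $F$.

Deleting the edges and interior nodes of these subpaths leaves one root piece, $p$ junction pieces and $pr$ tip pieces. The edges of $F$ form a multigraph on the pieces. Let $g$ be the number of its components that contain a junction piece but not the root piece.

Our test functions are constant on each piece and linear on each deleted subpath. A difference $\Delta$ across $W$ costs energy at most $(d_W+1)\Delta^2/\ell$. They all vanish on the root piece, which has at least $n/2$ nodes, so $\operatorname{Var}f\ge\|f\|^2/2$.

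*Case 1: $g\ge p/2$.* Put $f=1$ on these $g$ components. Give each tip piece untouched by $F$ the value of its junction, and put $f=0$ on all other pieces. Then $f$ is constant across every edge of $F$.

Only the $p$ stems and at most $4p$ legs carry energy, so the total energy is at most $9p/\ell$. At least $pr/2-4p\ge pr/4$ tips have value $1$. Hence $\lambda(F)\le72/(r\ell B)$.

*Case 2: $g<p/2$.* The multigraph has at least $1+p+pr-|F|$ components. Exactly $g+1$ of them contain the root or a junction, so at least $pr+p-g-|F|$ consist only of tip pieces. Assign a free value to each of the latter, and zero to all other pieces.

Require $f=0$ at each tip whose leg has $d_W\ge16$. These are at most $p/4$ linear conditions. Also require $f$ to be constant across each edge of $F'\setminus F$. The remaining space has dimension at least
$$pr+p-g-p/4-|F'|>p/4-h>0.$$
Take a nonzero $f$ in it, with tip values $f_i$. Its energy in $L(F')$ is at most $16\sum_if_i^2/\ell$, and its variance is at least $B\sum_if_i^2/2$. Hence $\lambda(F')\le32/(\ell B)$. ∎

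## Appendix H: Proof of Theorem 1

**Lower bound.** Let $p=4(h+1)$ and
$$r=\big\lfloor\min\{K/p,\ (n/(4p))^{1/3}\}\big\rfloor.$$
If $r<16$, the claimed bound is a constant, and the complete graph gives $\operatorname{PoG}\ge1$.

Otherwise, apply Proposition 3 with $\ell=r$ and $B=r^2$. The tree fits because $n\ge4pr^3$. We obtain $\lambda_p^*\gtrsim r^{-3}$ and $\lambda_{pr}^*\gtrsim r^{-2}$. Every schedule has $\lambda(F_{p+h})\le72r^{-4}$ or $\lambda(F_{pr+h})\le32r^{-3}$. Since $pr\le K$, it follows that $\operatorname{PoG}\gtrsim r$.

**Upper bound.** Put $s=\min\{h+1,n\}$ and $\Gamma=(n/s)^{1/3}\ge1$. Budgets $k\ge m$ have ratio $1$ and can be ignored.

For $k\le K$, (5) and Lemma 2 give $\min\{\mu_{k+2},\nu\}\ge\lambda_k^*/6$. So Proposition 1 gives a loss of $O(1+K/s)$. It remains to build one schedule with loss $O(\Gamma)$ at all budgets.

Let $K_0=\lceil s\Gamma\rceil$, and apply Proposition 1 with horizon $2K_0$. Its loss is $O(\Gamma)$, so we may assume $m>2K_0$. Define
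$$U_k=\begin{cases}\min\{\bar\lambda_k,\mu_{k+2},6\nu\},&k\le2K_0,\\ \min\{\bar\lambda_k,\mu_{k+2}\},&2K_0<k\le m.\end{cases}$$
Then $U_k\ge\lambda_k^*$. Put $z_k=(\Gamma^2U_k)^{1/4}$ and $\varphi(z)=z/(1+z)$. Choose the switching time
$$k_*\in\operatorname*{arg\,max}_{K_0\le k\le m}\ \{K_0\varphi(z_k)-k\}.$$
Since $0<\varphi<1$, we have $k_*<2K_0$. The schedule lists
$$Z,\quad c_0c_1,\ldots,c_0c_{k_*},\quad H_1,H_2,H_4,\ldots.$$

Write $\Lambda_k=\lambda(F_{k+s-1})$, which is at most $\lambda(F_{k+h})$. We show that $U_k\lesssim\Gamma\Lambda_k$. For $k\le k_*$, this is Proposition 1. For $k>k_*$, monotonicity gives
$$U_{k_*}\lesssim\Gamma\Lambda_k.\tag{16}$$

Put $i=k-k_*$ and $\zeta=\min\{z_k,1/z_k\}$. The blocks up to $H_j$ have total length at most $4j-3$. So the prefix graph contains a complete block $H_j$ with $i/8<j\le i$. Since $n/k\le\Gamma^2$, the minimum in (9) at $U=U_k$ is at most $\Gamma\zeta^2$. Thus
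$$U_k\lesssim(k/i)^2(1+\Gamma\zeta^2)\Lambda_k.\tag{17}$$

If $k\ge2k_*$, then $k/i\le2$ and (17) suffices. Suppose now that $k<2k_*$. There are three cases.

1. If $U_k\le16U_{k_*}$, then (16) suffices.

2. If $\Gamma\zeta^2\le1$, apply Proposition 2 with $j=\lceil k_*/2\rceil$. Here $|H_j|\le k_*$ and $k/j\le4$, so $U_k\lesssim\lambda(H_j)\le\lambda_{k_*}^*\le U_{k_*}$. Again (16) suffices.

3. Otherwise, $z_k>2z_{k_*}$ and $\Gamma\zeta^2>1$. The choice of $k_*$ gives
$$i\ge K_0\big(\varphi(z_k)-\varphi(z_k/2)\big)=\frac{K_0z_k}{(1+z_k)(2+z_k)}\ge\frac{K_0\zeta}6.$$
Since $k<4K_0$, we have $k/i\le24/\zeta$. Then (17) gives $U_k\lesssim\zeta^{-2}\cdot\Gamma\zeta^2\Lambda_k=\Gamma\Lambda_k$.

Hence $\lambda_k^*\lesssim\Gamma\,\lambda(F_{k+h})$ for every $k$. The construction uses only Propositions 1 and 2, the eigenvalues of $L$, and the values $\bar\lambda_k$ for $k\le m$. It therefore runs in polynomial time. ∎
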